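# Optimal Round-Wise Pareto Regret in Multi-Objective Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close to Pareto optimal an online learner can keep its decisions when $m$ convex objectives change adversarially. Each decision is charged its Pareto suboptimality gap in the round where it is played, and the total is compared with that of a comparator sequence. For one objective this is the usual regret. We first show that linearization incurs linear regret, and that every deterministic algorithm incurs nearly linear regret, even when a single decision is Pareto optimal in all rounds. We then give a randomized algorithm with regret $O\big(T^{2/3}((1+P)\log m)^{1/3}\big)$ against all comparators of path length $P$, in any dimension. We prove a matching lower bound for every $m\ge2$. Thus a second objective raises the minimax rate from $\sqrt T$ to $T^{2/3}$. For fixed comparators in dimension $n$, the rate is $\min\{n^{1/4}\sqrt T,\,T^{2/3}\}$ up to logarithmic factors. The algorithm takes exponential time, and no polynomial-time algorithm attains these rates unless $\mathrm{NP}=\mathrm{RP}$.

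## 1 Introduction

Many learning systems answer a stream of requests and are judged on several criteria. A recommender, for instance, serves a different user in each round, and each user weighs price against quality in a way that the system does not know. Whatever those weights are, the system should avoid a decision that could have been improved on every criterion for that user.

The Pareto suboptimality gap (PSG) measures this kind of waste. Its sum over rounds is the standard regret in stochastic multi-objective bandits (Drugan & Nowé, 2013; Turgay et al., 2018). Jiang et al. (2023) introduced multi-objective online convex optimization and began with such a sum. They observed that it can be linear in $T$ for decisions that are optimal in hindsight, and replaced it by the gap of the *cumulative* loss vector. Their algorithm DR-OMMD, a regularized form of the min-norm method (Désidéri, 2012), keeps this sequence-wise regret at $O(\sqrt T)$.

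However, as they point out, the sequence-wise regret can also be minimized by ignoring all objectives but one. The same is true in adversarial bandits, where one fixed objective suffices for the minimax rate (Xu & Klabjan, 2023; Guan & Xu, 2026). These results do not tell us whether the individual decisions can be kept near Pareto optimality, or whether doing so is harder than single-objective learning.

In this paper, we answer both questions. We keep the sum of per-round gaps and subtract the same sum for a comparator. The resulting *round-wise regret* equals the usual regret when the objectives coincide. When they conflict, it cannot be minimized by linearization. Indeed, the instance that Jiang et al. (2023) use against min-norm becomes a counterexample to linearization and to DR-OMMD.

The gap is a non-convex function of the decision. Generic methods for Lipschitz losses give regret $O(\sqrt{nT\log T})$ (Maillard & Munos, 2010), which is vacuous in high dimension. Our algorithm uses the fact that, whenever a decision has a larger gap than the comparator, a step along one of the $m$ negative gradients approaches the comparator. It tries every choice on a random subset of rounds, at several sampling rates, and aggregates the trajectories by chaining. The trajectories approximate the comparator's losses only from one side, and the main step of the analysis shows that this is enough.

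Our main result is that, for $G$-Lipschitz losses on domains of diameter $D$, the minimax round-wise regret against comparators of path length $P$ is

$$\Theta\Big(GD\,\min\Big\{T,\ T^{2/3}\big((1+P/D)\ln m\big)^{1/3}\Big\}\Big)\qquad\text{for all } m\ge2,$$

with universal constants. The lower bound holds for smooth losses and for comparators that are Pareto optimal in every round. The result therefore also gives the optimal rate for tracking a moving Pareto set. To our knowledge, neither a dimension-free sublinear upper bound nor a lower bound above the single-objective rate was known for this regret.

## 2 Preliminaries

### 2.1 Multi-Objective Optimization

Let $\mathcal X\subset\mathbb R^n$ be convex and compact, and let $F=(f^1,\dots,f^m)$ have convex components. We write $[m]=\{1,\dots,m\}$, $\mathcal S_m$ for the probability simplex, and $(a)_+=\max\{a,0\}$. Norms are Euclidean, and $\Pi$ is the projection onto $\mathcal X$.

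**Definition 1 (Pareto optimality).** A decision $x$ is Pareto optimal for $F$ if no $y\in\mathcal X$ satisfies $F(y)\le F(x)$ coordinate-wise with $F(y)\neq F(x)$.

**Definition 2 (Pareto suboptimality gap).** The gap of $x$ is
$$\Delta(x;F)=\max_{y\in\mathcal X}\min_{i\in[m]}\big(f^i(x)-f^i(y)\big).$$

This is the usual PSG to the Pareto set of $F$ (Jiang et al., 2023, Appendices C and D). It is non-negative and vanishes at Pareto optimal decisions. By the minimax theorem,
$$\Delta(x;F)=\min_{\lambda\in\mathcal S_m}\Big(\lambda^\top F(x)-\min_{y\in\mathcal X}\lambda^\top F(y)\Big),$$
so it is the suboptimality of $x$ under the weights most favorable to $x$.

**Lemma 1.** *For all $x,u\in\mathcal X$ and any subgradients $\nabla f^i(x)$,*
$$\Delta(x;F)-\Delta(u;F)\le\max_i\big(f^i(x)-f^i(u)\big)\le\max_i\langle\nabla f^i(x),x-u\rangle .$$

*Proof.* For each $y$ we have $\min_i(f^i(x)-f^i(y))\le\min_i(f^i(u)-f^i(y))+\max_i(f^i(x)-f^i(u))$. Maximize over $y$ and then use convexity. ∎

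### 2.2 Online Convex Optimization

In round $t$, the learner picks $x_t\in\mathcal X$ and then observes a convex loss $f_t$. Its regret against $u_{1:T}=(u_1,\dots,u_T)$ is $\sum_t(f_t(x_t)-f_t(u_t))$. The path length of the comparator is $P(u_{1:T})=\sum_{t<T}\|u_{t+1}-u_t\|$. For $G$-Lipschitz losses, diameter $D$ and path length $P\le DT$, the minimax regret is $\Theta(GD\sqrt{T(1+P/D)})$ (Zinkevich, 2003; Zhang et al., 2018).

We also use Hedge. With $N$ experts whose losses in each round lie in an interval of length one, its regret is at most $\sqrt{(T\ln N)/2}$ (Cesa-Bianchi & Lugosi, 2006).

## 3 Round-Wise Pareto Regret

**Framework overview.** A sequence $F_1,\dots,F_T$ with $m\ge2$ objectives is fixed in advance. In round $t$, the learner picks $x_t$, possibly at random, and then observes $F_t$. We write $\Delta_t(x)=\Delta(x;F_t)$ and make the following assumption throughout.

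**Assumption 1.** The diameter of $\mathcal X$ is at most $D$. Each $f_t^i$ is convex and has a subgradient $\nabla f_t^i(x)$ of norm at most $G$ at every $x\in\mathcal X$.

Then $\Delta_t$ takes values in $[0,GD]$, and it is $G$-Lipschitz by Lemma 1.

### 3.1 Repairing the Naive Regret

The naive regret $R_{\rm I}$ of Jiang et al. (2023) sums non-negative gaps, so it charges the learner for waste that no fixed decision could avoid. Their replacement can be written as
$$R_{\rm II}(T)=\Big(\max_{y\in\mathcal X}\min_{i}\sum_{t=1}^T\big(f_t^i(x_t)-f_t^i(y)\big)\Big)_+ .$$
We keep the per-round gaps and subtract the unavoidable part.

**Definition 3 (Round-wise regret).** For $u_1,\dots,u_T\in\mathcal X$,
$$R(u_{1:T})=\sum_{t=1}^T\Delta_t(x_t)-\sum_{t=1}^T\Delta_t(u_t).$$
For a constant comparator $u$ we write $R(u)$ and call the regret static.

***Remark.*** (i) If all objectives equal $f_t$, then $\Delta_t=f_t-\min f_t$, and $R$ is exactly the regret of Section 2.2.

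(ii) If each $u_t$ is Pareto optimal for $F_t$, then $R=\sum_t\Delta_t(x_t)$. This is the Pareto regret used in stochastic bandits, and it is an upper bound on $R_{\rm I}$. The weights that support $u_t$ may change arbitrarily even when $u_t$ does not move.

### 3.2 Linearization Incurs Linear Round-Wise Regret

**Problem instance.** We use the instance in Section 4.1 of Jiang et al. (2023), with the rounds drawn at random. Let
$$\mathcal X=\{(r,h):h\ge0,\ h+|r|\le\tfrac12\},\qquad a_1=(-2,-1),\quad a_2=(0,1),\quad a_3=(2,-1).$$
Independently in each round, a fair coin sets $F_t(x)$ to $(\|x-a_1\|^2,\|x-a_2\|^2)$ or to $(\|x-a_2\|^2,\|x-a_3\|^2)$.

The Pareto set of the mean loss is the base of the triangle. The apex $u=(0,\frac12)$ is the unique minimizer of $\|x-a_2\|^2$, so it is Pareto optimal in every round. The two regrets therefore pull in opposite directions.

**Proposition 1.** *On this instance, every algorithm satisfies $\mathbb E R_{\rm II}(T)+\mathbb E R(u)\ge T/8-O(\sqrt T)$.*

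***Remark.*** Every algorithm with sublinear $R_{\rm II}$, including DR-OMMD and any no-regret linearization, thus has linear round-wise regret. The two notions serve different purposes. The sequence-wise regret suits one party who accumulates each objective over time. The round-wise regret suits problems in which each round has its own trade-off.

## 4 Chained Branching Gradient Descent

We first describe the instance behind our lower bounds, which also shows why the algorithm must randomize. We then present the algorithm and its analysis.

### 4.1 Deterministic Algorithms Incur Nearly Linear Regrets

**Problem instance.** For an integer $k\ge1$, let
$$\mathcal X_k=\Big\{x=(x_{l,i})_{l\in[k],\,0\le i\le m}\ :\ x\ge0,\ \sum_{i=0}^m x_{l,i}=k^{-1/2}\text{ for each }l\Big\}.$$
A word $w\in\{0,\dots,m\}^k$ defines a vertex $e_w$, whose nonzero entries are at the positions $(l,w_l)$. Vertices are unit vectors, and $\langle e_w,e_{w'}\rangle$ is the fraction of positions where the two words agree. We write $e_0$ for the vertex of the all-zero word.

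Let $\mathcal C$ be a maximal set of vertices with words in $[m]^k$ and pairwise inner products at most $2/3$. We call its members codewords. Fix $\theta\in[0.99,1]$, with $\theta=0.99$ unless stated otherwise. There are two kinds of losses.

- The *conflict loss* $K_l$, for $l\in[k]$, has objectives $f^i(x)=-x_{l,i}-\theta x_{l,0}$.
- The *agreement loss* $L_A$, for nonempty $A\subseteq\mathcal C$, has all objectives equal to $\frac12\operatorname{dist}(x,\operatorname{conv}A)^2$. Its gap equals this function.

These losses are convex and 1-smooth, and Assumption 1 holds with $G=D=\sqrt2$. Conflict losses penalize averaging over codewords. Agreement losses penalize choosing a wrong codeword.

**Lemma 2.** *(a) $|\mathcal C|\ge m^{k/13}$.*

*(b) A codeword has gap zero for every $K_l$, and for every $L_A$ such that $A$ contains it. If $\theta<1$, it is Pareto optimal for these losses.*

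*(c) Every $x\in\mathcal X_k$ has at least one of the following properties.*

- *It is **mixed**: $\frac1k\sum_l\Delta(x;K_l)\ge0.01/\sqrt k$.*
- *It is **committed** to some $c\in\mathcal C$: $\operatorname{dist}(x,\operatorname{conv}(\mathcal C\setminus\{c\}))\ge0.01$.*

Against a deterministic learner, the adversary knows which property holds, and it needs to discard at most one codeword per round.

**Proposition 2.** *Let $T\ge2$, and suppose that some decision is Pareto optimal in all rounds. The minimax value of $\sum_t\Delta_t(x_t)$ for deterministic algorithms, in unrestricted dimension, is*
$$\Theta\big(GD\,T\min\{1,\sqrt{\ln m/\ln T}\}\big).$$

The lower bound applies to min-norm and to every other deterministic rule for composing gradients.

### 4.2 The Algorithm

Rescale so that $G=D=1$, and fix $z_1\in\mathcal X$. The algorithm takes a parameter $S\ge1$, which is a guess for $1+2P$. Set $H=S\ln(2m+2)$. Let $J$ be the largest non-negative integer with $8^JH\le T$, or $J=0$ if there is none. For $j\le J$, set
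$$\eta_j=2^{-j},\qquad q_j=4^jS/T,\qquad \beta_j=\tfrac12\sqrt{8^jH/T}.$$
For $1\le j\le J$ we have $q_j\le1$ and $\beta_j\le\frac12$.

**Branching experts.** At level $j\in[J]$, each round is marked independently with probability $q_j$. An ordinary expert of level $j$ assigns a symbol in $\{0,\dots,m\}$ to every marked round. It starts at $z_1$. After a marked round with symbol $i\ge1$, it moves to
$$z_{t+1}=\Pi\big(z_t-\eta_j\nabla f_t^i(z_t)\big).$$
After any other round it stays in place. The set $\mathcal E_j$ consists of these experts and one extra element, called *copy*.

**The tree.** The nodes at depth $j$ are the tuples in $\mathcal V_j=\mathcal E_1\times\dots\times\mathcal E_j$. The parent of a node is obtained by deleting its last entry. The root always proposes $z_1$. Any other node proposes the position of its last entry, or its parent's proposal if that entry is *copy*.

Let $\ell_t(v)$ be the gap in round $t$ of the proposal of $v$, and let
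$$d_t(v)=\ell_t(v)-\ell_t(\operatorname{parent}(v))\in[-1,1].$$
For a distribution $p$ on the leaves, $p(v)$ denotes the mass of the leaves below $v$.

---

**Algorithm 1** Chained Branching Gradient Descent (**CBGD**)

1. **Input:** domain $\mathcal X$, horizon $T$, parameter $S$.
2. **Initialize:** draw the marks, and let $p_1$ be uniform on the leaves.
3. **For** $t=1,\dots,T$:
   - Draw a leaf from $p_t$, play its proposal $x_t$, and observe $F_t$.
   - Update the distribution on the leaves:
   $$p_{t+1}=\arg\min_p\ \sum_{j=1}^J\frac1{\beta_j}\sum_{v\in\mathcal V_j}p(v)\ln\frac{p(v)}{p_t(v)\,(1-\beta_jd_t(v))}.$$
   - Update the position of every expert.

---

To remove the parameter, we run one instance for each $S=1,2,4,\dots,2^{\lceil\log_2(2T)\rceil}$ and select among them with Hedge.

### 4.3 Theoretical Analysis

**Theorem 1.** *For every loss sequence and every comparator sequence, CBGD with Hedge over $S$ satisfies*
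$$\mathbb E R(u_{1:T})\le52\,GD\,T^{2/3}\Big(\big(1+P(u_{1:T})/D\big)\ln m\Big)^{1/3}.$$

***Remark.*** For static regret, a single level with about $k$ marked rounds contains an expert within $T/\sqrt k$ of the comparator. Hedge over that level costs about $\sqrt{Tk\ln m}$, which leads only to $T^{3/4}$. The improvement comes from the following alternative. The expert either beats the comparator outright, or its losses are close to the comparator's in $\ell_1$. In the second case, refining it at the next level is a low-variance problem.

**Theorem 2.** *There is a universal $c_0>0$ with the following property. For all $T\ge1$, $m\ge2$, $G,D>0$ and $P\ge0$, there is a domain on which every algorithm has*
$$\mathbb E\sum_{t=1}^T\Delta_t(x_t)\ge c_0\,GD\min\Big\{T,\ T^{2/3}\big((1+P/D)\ln m\big)^{1/3}\Big\}$$
*for some sequence of $(G/D)$-smooth losses. This sequence admits decisions $u_t$, each Pareto optimal for $F_t$, with $P(u_{1:T})\le P$.*

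Together with the trivial bound $R\le GDT$, the two theorems give the minimax rate stated in the introduction. For $P=0$ the hard losses are i.i.d., which has a statistical consequence.

**Corollary 1.** *Let $G=D=1$, and let $\epsilon$ be below a universal constant. Given i.i.d. samples of $F$, the number of samples needed to output a decision with expected excess risk at most $\epsilon$, for the risk $\mathbb E_F\Delta(x;F)$, is $\Theta(\epsilon^{-3}\ln m)$ in unrestricted dimension.*

We next describe the passage from $\sqrt T$ to $T^{2/3}$ as the dimension grows.

**Theorem 3.** *Let $V_n$ be the minimax expected static regret, in the worst case over domains in $\mathbb R^n$. For universal constants $c_1,c_2>0$,*
$$c_1\min\{n^{1/4}\sqrt T,\ T^{2/3}\}\le\frac{V_n}{GD}\le c_2\min\big\{(n\ln m\,\ln 2T)^{1/4}\sqrt T,\ T^{2/3}(\ln m)^{1/3}\big\}.$$

**Computational cost.** The tree has exponentially many leaves. Some superpolynomial cost is unavoidable under a standard assumption.

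**Proposition 3.** *Fix $\alpha>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has expected static regret at most $GD\operatorname{poly}(n)\,T^{1-\alpha}$. This holds even for two piecewise linear objectives and a decision that is Pareto optimal in all rounds.*

**Minima of convex losses.** The same minimax rate holds for scalar online learning with losses $\min_{i\in[m]}f_t^i$. The upper bound uses only the inequalities of Lemma 1, which these losses also satisfy. For the lower bound take $\theta=1$. Every gap in the hard instance then equals $\min_if^i$ plus a constant.

## 5 Conclusions

We have determined the optimal rate at which an online learner can keep its individual decisions near Pareto optimality. Under this criterion, two objectives are strictly harder than one, further objectives cost a factor $(\ln m)^{1/3}$, and randomization is necessary. It remains open to find natural classes of losses that admit efficient algorithms, and to remove the logarithmic gap in Theorem 3.

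## Appendix

Appendix A discusses related work and the origins of our techniques. Appendices B and C analyze the two problem instances. Appendices D and E prove the main upper and lower bounds. Appendix F treats fixed dimension, and Appendix G proves the hardness result.

## A Related Work

### A.1 Multi-Objective Learning

The closest work is Jiang et al. (2023), from which we take the protocol, the max-min form of PSG and the instance of Section 3.2. Xu & Klabjan (2023) and Guan & Xu (2026) study sequence-wise regrets with bandit feedback. In stochastic bandits, the per-round gaps refer to one fixed mean loss (Drugan & Nowé, 2013; Turgay et al., 2018). Shafiei & Marecek (2022) bound the regrets of individual objectives that change slowly, whereas our objectives may change arbitrarily. In offline optimization, the gap is known as a merit function (Tanabe et al., 2024).

### A.2 Online Learning

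Bounds for general Lipschitz losses grow polynomially with the dimension (Maillard & Munos, 2010; Suggala & Netrapalli, 2020).

Our algorithm combines several known ideas. Experts that guess the updates of a base learner come from Ben-David et al. (2009), and updating on random rounds comes from label-efficient prediction (Cesa-Bianchi & Lugosi, 2006, Chapter 6). Lemma 4 combines algorithmic chaining (Cesa-Bianchi et al., 2017), entropy regularization on trees (Bubeck et al., 2019) and second-order corrections (Cesa-Bianchi et al., 2007; Chen et al., 2021). Chaining normally requires two-sided approximations. Lemma 5 replaces them by one-sided ones.

### A.3 Stochastic Convex Optimization

Convex losses that penalize random subsets of a code were used by Feldman (2016) to prove lower bounds for empirical risk minimization. With one objective, regularized learners escape those bounds. Our conflict losses remove this escape, so the bound applies to all algorithms. Carmon et al. (2024) use the one-sidedness of convex approximation errors to control variance, which is close in spirit to Lemma 5.

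## B Omitted Proof of Proposition 1

Let $x=(r,h)\in\mathcal X$. Its distance to the line through $a_1$ and $a_2$ is $(1-h+r)/\sqrt2$. Project $x$ onto the parallel line $h-r=\frac12$. The projection preserves $r+h\in[-\frac12,\frac12]$, so it lies in $\mathcal X$. It lowers both objectives of the first loss vector by $((1-h+r)^2-\frac14)/2$.

The second loss vector is symmetric, with $-r$ in place of $r$. Hence the expected gap of $x$ is at least $((1-h)^2-\frac14)/2\ge\frac38-h$. Writing $x_t=(r_t,h_t)$, we get
$$\mathbb ER(u)\ge\mathbb E\sum_t\big(\tfrac38-h_t\big).$$

The mean loss is $\bar F(x)=((r+1)^2+h^2+2,\ (r-1)^2+h^2+2)$. Let $y=(\frac1T\sum_tr_t,\,0)\in\mathcal X$. By Jensen's inequality, both coordinates of $\sum_t(\bar F(x_t)-\bar F(y))$ are at least $\sum_th_t^2$.

We have $F_t=\bar F+\sigma_t\Lambda$, where $\Lambda$ is a fixed affine map and the $\sigma_t$ are independent signs. Both $\sum_t\sigma_t\Lambda(x_t)$ and $\sum_t\sigma_t$ are martingales with bounded increments, so their expected norms are $O(\sqrt T)$. Since $\Lambda(y)$ is bounded,
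$$\mathbb ER_{\rm II}(T)\ge\mathbb E\sum_th_t^2-O(\sqrt T).$$
Add the two bounds and use $h^2-h+\frac38\ge\frac18$. ∎

## C Omitted Proofs of Lemma 2 and Proposition 2

*Proof of Lemma 2.* (a) This is the Gilbert–Varshamov argument. By the Chernoff bound, the fraction of words in $[m]^k$ that agree with a given word in more than $2k/3$ positions is at most $\exp(-k\,\mathrm{KL}(\frac23\|\frac1m))$. For $m=2$ the divergence exceeds $0.056$. For $m\ge3$ it exceeds $\frac23\ln m-0.637$. In both cases it is at least $(\ln m)/13$. By maximality, every word has such an agreement with some codeword, which proves the claim.

(b) The claim for $L_A$ is immediate. For $K_l$, the codeword $e_w$ minimizes objective $w_l$, so its gap is zero. If $\theta<1$, every minimizer of that objective has the same $l$-th block as $e_w$, and hence the same loss vector. So $e_w$ is not dominated.

(c) Let $\bar x=\sum_{c'\in\mathcal C}\alpha_{c'}c'$ be the projection of $x$ onto $\operatorname{conv}\mathcal C$, and let $\delta=\|x-\bar x\|$. Let $c$ have the largest coefficient, and write $\alpha_c=1-\gamma$. Inner products of codewords are non-negative, so
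$$\langle c,x\rangle\ge1-\gamma-\delta.\tag{1}$$
They are at most $2/3$ for distinct codewords, so $\|\bar x\|^2\le\frac23+\frac13\sum_{c'}\alpha_{c'}^2\le1-\gamma/3$. Thus $\|\bar x\|\le1-\gamma/6$.

Choose $w_l\in\arg\max_{i\in[m]}x_{l,i}$. Comparing $x$ with $e_0$ gives
$$\Delta(x;K_l)\ge\theta k^{-1/2}-\theta x_{l,0}-x_{l,w_l}.$$
The average of the right side over $l$ is $k^{-1/2}(\theta-\langle\theta e_0+e_w,x\rangle)$. Since $\langle e_0,\bar x\rangle=0$ and $\|\theta e_0+e_w\|\le\sqrt2$, the inner product is at most $\|\bar x\|+\sqrt2\delta$. Therefore
$$\frac1k\sum_l\Delta(x;K_l)\ge k^{-1/2}\Big(\frac\gamma6-(1-\theta)-\sqrt2\,\delta\Big).\tag{2}$$

There are three cases.

- If $\delta\ge0.01$, then $x$ is committed to any codeword.
- If $\delta<0.01$ and $\gamma\ge\frac14$, then (2) shows that $x$ is mixed.
- If $\delta<0.01$ and $\gamma<\frac14$, then $\langle c,x\rangle\ge0.74$ by (1). Since $\langle c,\cdot\rangle\le\frac23$ on $\operatorname{conv}(\mathcal C\setminus\{c\})$, the point $x$ is committed to $c$. ∎

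*Proof of Proposition 2.* For the lower bound, take $k=\lceil13\log_m(T+1)\rceil$, so that $|\mathcal C|>T$. Build the sequence by simulating the learner. If $x_t$ is mixed, let $F_t$ be the conflict loss with the largest gap at $x_t$. Otherwise $x_t$ is committed to some $c$, and we let $F_t=L_{\mathcal C\setminus\{c\}}$. Every round costs at least $5\cdot10^{-5}/\sqrt k$. Some codeword is never excluded, and it is Pareto optimal in all rounds. Rescaling gives the bound for general $G$ and $D$.

For the upper bound, let $G=D=1$ and $k=\lfloor\frac12\log_mT\rfloor$. If $k=0$, the trivial bound suffices. Otherwise set $\epsilon=k^{-1/2}$. Keep a queue of pairs (point, depth), initially containing $(z_1,0)$, and play the point of the first pair $(z,s)$. If $\Delta_t(z)>\epsilon$, remove this pair. If moreover $s+1<k$, append the $m$ pairs $(\Pi(z-\epsilon\nabla f_t^i(z)),\,s+1)$.

Let $u$ be the common Pareto optimal decision. We claim that the queue always contains a pair with $\|z-u\|^2\le1-s/k$. When such a pair is removed, Lemma 1 gives an $i$ with $\langle\nabla f_t^i(z),z-u\rangle>\epsilon$. The corresponding new point $z'$ satisfies $\|z'-u\|^2<1-(s+1)/k$. This forces $s+1<k$, so $z'$ is appended and the claim persists.

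The queue is therefore never empty. At most $m^k\le\sqrt T$ pairs are ever created, so the total gap is at most $T/\sqrt k+\sqrt T\le2T/\sqrt k$. ∎

## D Omitted Proof of Theorem 1

Let $G=D=1$. Fix the losses and a comparator sequence with path length $P$. We first show that every level contains a one-sided approximation of the comparator.

**Lemma 3.** *Suppose $S\ge1+2P$. For each $j\in[J]$, there is an ordinary expert of level $j$, depending on the marks, whose positions satisfy*
$$\mathbb E\sum_t\big(\Delta_t(z_t)-\Delta_t(u_t)\big)_+\le2^{-j}T.$$

*Proof.* Let $b_t$ indicate that round $t$ is marked, and let $g_t=(\Delta_t(z_t)-\Delta_t(u_t))_+$. We choose the symbols in order of time. In a marked round with $g_t=0$, use symbol $0$. In a marked round with $g_t>0$, use the smallest $i$ with $\langle\nabla f_t^i(z_t),z_t-u_t\rangle\ge g_t$, which exists by Lemma 1. In all cases,
$$\|z_{t+1}-u_t\|^2\le\|z_t-u_t\|^2-b_t(2\eta_jg_t-\eta_j^2).$$
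Since the diameter is at most one, $\|z_{t+1}-u_{t+1}\|^2\le\|z_{t+1}-u_t\|^2+2\|u_{t+1}-u_t\|$. Summing over $t$ gives
$$2\eta_j\sum_tb_tg_t\le1+2P+\eta_j^2\sum_tb_t.$$
The value $g_t$ depends only on the marks before round $t$, so $\mathbb E[b_tg_t]=q_j\mathbb Eg_t$. Hence
$$\mathbb E\sum_tg_t\le\frac S{2\eta_jq_j}+\frac{\eta_jT}2=2^{-j}T.\qquad∎$$

The next two lemmas hold for every realization of the marks. They apply to any finite expert sets containing *copy* and any rates $\beta_j\in(0,\frac12]$. Let $\hat\ell_t$ be the mean gap of a leaf drawn from $p_t$.

**Lemma 4.** *For every path $v_0,v_1,\dots,v_J$ from the root to a leaf,*
$$\sum_t\big(\hat\ell_t-\ell_t(v_J)\big)\le\sum_{j=1}^J\Big(\frac{\ln|\mathcal V_j|}{\beta_j}+\beta_j\sum_td_t(v_j)^2\Big).$$

*Proof.* Let
$$B(p,p')=\sum_j\frac1{\beta_j}\sum_{v\in\mathcal V_j}p(v)\ln\frac{p(v)}{p'(v)}.$$
This is the Bregman divergence of the objective $\Phi_t$ minimized in Algorithm 1. The minimizer has full support, because $a\ln a$ has slope $-\infty$ at zero. Let $\rho$ be the point mass at $v_J$. First-order optimality gives
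$$\Phi_t(p_{t+1})\le\Phi_t(\rho)-B(\rho,p_{t+1}).$$

Apply the log-sum inequality at each depth, and then $-\ln(1-a)\ge a$:
$$\Phi_t(p_{t+1})\ge-\sum_j\frac1{\beta_j}\ln\Big(1-\beta_j\sum_{v\in\mathcal V_j}p_t(v)d_t(v)\Big)\ge\sum_j\sum_{v\in\mathcal V_j}p_t(v)d_t(v)=\hat\ell_t-\ell_t(v_0).$$
Since $-\ln(1-a)\le a+a^2$ for $|a|\le\frac12$, we also have
$$\Phi_t(\rho)\le B(\rho,p_t)+\ell_t(v_J)-\ell_t(v_0)+\sum_j\beta_jd_t(v_j)^2.$$
Combine the three inequalities and sum over $t$. The divergences telescope, and $B(\rho,p_1)=\sum_j\beta_j^{-1}\ln|\mathcal V_j|$. ∎

**Lemma 5 (One-sided chaining).** *Choose one ordinary expert at each level $j\in[J]$, and let $a_t^j$ be its gap in round $t$. Let $a_t^0$ be the gap of the root. Put $a_t=\Delta_t(u_t)$ and $U_j=\sum_t(a_t^j-a_t)_+$. Then*
$$\sum_t(\hat\ell_t-a_t)\le U_J+\sum_{j=1}^J\Big(\frac{\ln|\mathcal V_j|}{\beta_j}+2\beta_j(U_j+U_{j-1})\Big).$$

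*Proof.* Let $N_j=\sum_t(a_t^j-a_t)$, so that $\sum_t|a_t^j-a_t|=2U_j-N_j$. Let $s$ be the first index in $\{0,\dots,J\}$ with $N_s\le0$, or $s=J$ if there is none. Consider the path that follows the chosen experts up to depth $s$ and uses *copy* afterwards. Its leaf satisfies $\sum_t(\ell_t(v_J)-a_t)=N_s$.

For $j>s$, the increments $d_t(v_j)$ vanish. For $1\le j\le s$, they lie in $[-1,1]$, so
$$\sum_td_t(v_j)^2\le\sum_t|a_t^j-a_t^{j-1}|\le2U_j+2U_{j-1}-N_j-N_{j-1}.$$
We have $N_j>0$ for $j<s$, and all rates are at most $\frac12$. Therefore
$$\sum_{j=1}^J\beta_j\sum_td_t(v_j)^2\le\sum_{j=1}^J2\beta_j(U_j+U_{j-1})+\tfrac12(-N_s)_+ .$$

By Lemma 4, it remains to check that $N_s+\frac12(-N_s)_+\le U_J$. If $N_s\le0$, the left side is non-positive. Otherwise $s=J$, and $N_J\le U_J$. ∎

*Proof of Theorem 1.* First fix $S\ge1+2P$. If $J=0$, then $T<8H$, and the regret is at most $T\le2T^{2/3}H^{1/3}$.

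Otherwise apply Lemma 5 to the experts from Lemma 3. We have $\mathbb EU_j\le2^{-j}T$ for $0\le j\le J$. Level $j$ has $4^jS$ marked rounds in expectation, so
$$\mathbb E\ln|\mathcal E_j|\le\ln2+4^jS\ln(m+1)\le4^jH,\qquad\mathbb E\ln|\mathcal V_j|\le\tfrac43\,4^jH.$$
Substituting the rates, and using $2^J\le(T/H)^{1/3}<2^{J+1}$, gives
$$\mathbb ER(u_{1:T})\le2^{-J}T+\Big(\frac83+3\Big)\sum_{j=1}^J\sqrt{2^jHT}\le22\,T^{2/3}H^{1/3}.\tag{3}$$

Since $P\le T-1$, one of the instances has $1+2P\le S\le4(1+P)$. For this instance $H\le12(1+P)\ln m$. There are at most $\log_2T+3$ instances, so Hedge adds at most $\sqrt{T\ln(\log_2T+3)/2}\le T^{2/3}$. The theorem follows from $22\cdot12^{1/3}+(\ln2)^{-1/3}<52$. ∎

## E Omitted Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By rescaling, we may take $G=D=\sqrt2$. We first construct one segment of at most $\tau$ rounds. Use the instance of Section 4.1 with
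$$k=\big\lceil26\max\{1,\tau/\ln m\}^{2/3}\big\rceil,\qquad p=\frac1{2\sqrt k}.$$
The quantity $(k\ln m)/26$ is at least $\ln2$ and at least $\tau/\sqrt k$. Lemma 2(a) therefore gives $|\mathcal C|\ge2e^{\tau/\sqrt k}$.

Draw a hidden codeword $u$ uniformly. Given $u$, draw the losses independently as follows.

- With probability $\frac12$, use $K_l$ for a uniform $l$.
- With probability $\frac12$, use $L_A$, where $A$ contains $u$ and omits each other codeword independently with probability $p$.

By Lemma 2(b), $u$ is Pareto optimal in every round.

Fix a round $t\le\tau$, and let $V$ be the set of codewords that belong to all earlier sets $A$. The history has the same likelihood under every $u\in V$, so the posterior of $u$ is uniform on $V$. Given $u$ and the types of the rounds, the other codewords lie in $V$ independently, each with probability at least $(1-p)^\tau\ge e^{-\tau/\sqrt k}$. Thus
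$$\Pr(|V|=1)\le\exp\big(-(|\mathcal C|-1)e^{-\tau/\sqrt k}\big)\le1/e.$$

Condition on the learner's randomness and on a history with $|V|\ge2$. This fixes $x_t$, and Lemma 2(c) leaves two cases.

- If $x_t$ is mixed, its expected gap is at least $0.005/\sqrt k$.
- If $x_t$ is committed to $c$, then $u\ne c$ with probability at least $\frac12$. So with probability at least $p/4$, the loss is some $L_A$ with $c\notin A$. The gap is then at least $5\cdot10^{-5}$.

Since $k\le27\max\{1,\tau/\ln m\}^{2/3}$, every round $t\le\tau$ satisfies
$$\mathbb E\Delta_t(x_t)\ge\frac{3\cdot10^{-6}}{\sqrt k}\ge5\cdot10^{-7}\min\{1,(\ln m/\tau)^{1/3}\}.\tag{4}$$

Now let $s=\lfloor1+P/D\rfloor$ and $\tau=\lceil T/s\rceil$. Split the horizon into at most $s$ segments of length at most $\tau$, and use an independent hidden codeword in each. These codewords form a comparator of path length at most $(s-1)D\le P$.

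Sum (4) over all rounds, and use $\tau\le2\max\{1,T/s\}$ and $s\ge(1+P/D)/2$. This proves the bound on average over the random sequence, and hence for some fixed sequence. ∎

*Proof of Corollary 1.* For the upper bound, run CBGD on $T$ samples and output the decision of a uniformly random round. Since $x_t$ is independent of $F_t$, Theorem 1 bounds the expected excess risk by $52(\ln m/T)^{1/3}$.

For the lower bound, regard the output of an estimator with $T$ samples as the decision in round $T+1$. Apply (4), after rescaling, with $\tau=T+1$. The hidden codeword has risk zero. ∎

## F Regret Analysis in Fixed Dimension

*Proof of the upper bound in Theorem 3.* The second term of the minimum is Theorem 1. For the first, let $G=D=1$, $S=1$, $H=\ln(2m+2)$ and $Q=n\ln(6T)$. We show that the regret is $O(\sqrt T(QH)^{1/4})$. Let $\mathcal N$ be a $1/T$-net of $\mathcal X$ with at most $(3T)^n$ points.

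If $Q^3\ge T^2H$, then Theorem 1 already gives the claim. If $Q\le H$, then Hedge on $\mathcal N$ has regret at most $1+\sqrt{TQ}$, which also suffices.

In the remaining case, redefine $J$ as the largest integer with $4^JH\le Q$. Then $8^JH\le Q^{3/2}H^{-1/2}\le T$, so the parameters of Section 4.2 are still valid. Add a level $J+1$ whose experts are the constant decisions in $\mathcal N$ and *copy*, with rate $\beta_{J+1}=\beta_J$.

At this level, choose the net point nearest to the comparator. Then $U_{J+1}\le1\le2^{-J}T$, and
$$\mathbb E\ln|\mathcal V_{J+1}|\le\tfrac43\,4^JH+Q\le6\cdot4^JH.$$
Apply Lemma 5 with $J+1$ levels. The computation in (3) bounds the expected regret by $1+O(\sqrt{2^JHT})$. Finally, $2^J\le\sqrt{Q/H}$. ∎

For the lower bound we use the reverse Chernoff inequality of Klein & Young (2015). If $Z\sim\mathrm{Bin}(\tau,p)$, $p\le\frac12$, $0<\epsilon\le\frac12$ and $\epsilon^2p\tau\ge3$, then
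$$\Pr\big(Z\le(1-\epsilon)p\tau\big)\ge e^{-9\epsilon^2p\tau}.\tag{5}$$

*Proof of the lower bound in Theorem 3.* Duplicating an objective does not change the gap, so we may take $m=2$. Let $k=\lfloor\min\{n/3,T^{2/3}\}\rfloor$. If $k<507$, the claim follows from the one-dimensional scalar bound $\Omega(\sqrt T)$ (Hazan, 2016).

Otherwise use $\mathcal X_k$ with $\theta=1$ and $p=1/(6\sqrt k)$. Each round independently uses one of the following losses, each with probability $\frac13$.

1. The conflict loss $K_l$ for a uniform $l$.
2. Both objectives equal to $\operatorname{dist}(x,\operatorname{conv}\mathcal C)$.
3. Both objectives equal to $\max_{c\in W}(\langle c,x\rangle-\frac23)_+$, where $W$ contains each codeword independently with probability $p$. An empty maximum is zero.

The last two functions have minimum zero, so they equal their gaps. By (1) and (2), the expected gap of any $x$ is at least
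$$\frac13\Big[k^{-1/2}\Big(\frac\gamma6-\sqrt2\delta\Big)+\delta+p\Big(\frac13-\gamma-\delta\Big)\Big]\ge\frac p9 .$$

Let $\tau$ be the number of rounds of the third type. A codeword $c$ has total gap $Z_c/3$, where, given $\tau$, the variables $Z_c\sim\mathrm{Bin}(\tau,p)$ are independent. Since $\mathbb E\tau=T/3$, the expected regret to the best codeword is at least $\frac13\mathbb E[p\tau-\min_cZ_c]$. The conditional expectation of $p\tau-\min_cZ_c$ is non-negative for every $\tau$.

By Markov's inequality applied to $T-\tau$, we have $\tau\ge T/6$ with probability at least $\frac15$. Fix such a $\tau$. Put $\kappa=(k\ln2)/13$, so that $\kappa\ge27$ and $|\mathcal C|\ge e^\kappa$. Define $\epsilon$ by $9\epsilon^2p\tau=\kappa$. Since $T\ge k^{3/2}$, we have $p\tau\ge k/36$, and hence $\epsilon\le\frac12$.

By (5), with probability at least $1-1/e$ some $Z_c$ is at most $p\tau-\frac13\sqrt{p\tau\kappa}$. For any single codeword, $\mathbb E[(Z_c-p\tau)_+\mid\tau]\le\frac12\sqrt{p\tau}$. Therefore
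$$\mathbb E\big[p\tau-\min_cZ_c\mid\tau\big]\ge0.21\sqrt{p\tau\kappa}-\tfrac12\sqrt{p\tau}\ge0.1\sqrt{p\tau\kappa}=\Omega(k^{1/4}\sqrt T).$$
Averaging over $\tau$ and fixing a worst realization of the losses completes the proof. ∎

## G Omitted Proof of Proposition 3

Take a 3-SAT formula with $k$ variables. Use $\mathcal X_k$ with $m=2$ and $\theta=0.99$, rescaled so that each block sums to one. The entries $x_{l,1}$ and $x_{l,2}$ represent the two literals of variable $l$. Consider the following list of losses.

- For each $l$, the conflict loss $K_l$.
- For each $l$, the loss with both objectives equal to $x_{l,0}$.
- For each clause, the loss with both objectives equal to $(1-\sigma(x))_+$, where $\sigma(x)$ is the sum of the entries of its literals.

The vertex of a satisfying assignment is Pareto optimal for all these losses.

Conversely, suppose that all gaps at $x$ are at most $0.1$. Then $x_{l,0}\le0.1$, and comparison with $e_0$ under $K_l$ gives $\max\{x_{l,1},x_{l,2}\}\ge0.79$. Set the literal with the larger entry to true. Every false literal then has entry at most $0.21$. An unsatisfied clause would have gap at least $0.37$, so the assignment satisfies the formula.

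Let $M$ be the length of the list, and feed the algorithm independent uniform draws from it. Any decision that does not round to a satisfying assignment has expected gap above $1/(10M)$. If the formula is satisfiable, the assumed regret bound makes the expected average gap at most $1/(20M)$ after polynomially many rounds. The decision of a uniformly random round then yields a satisfying assignment with probability at least $\frac12$. Assignments can be verified in polynomial time, so 3-SAT is in RP. ∎
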